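\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{alg}{Algorithm}
\newtheorem{asm}{Assumption}
\newtheorem{exa}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{The cost of interleaving in the randomized extended Kaczmarz method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized extended Kaczmarz (REK) method interleaves a column iteration with a row iteration. In the formula of Zhang and Li for the mean error after $k$ steps, the interleaving costs a factor $k$. We determine what it costs along a single run. For nondegenerate systems of any shape and any rank at least two, we prove an almost sure formula for the error that is exact up to a factor $\exp(O(\log^3k))$. If the two iterations have different Lyapunov exponents, the cost is bounded in probability. If the exponents agree, as they do for symmetric and for square Toeplitz matrices, the logarithm of the cost is of order $\sqrt k$ and has a half-normal limit law. This loss can be avoided. For symmetric and Toeplitz matrices, reusing each row index in the next column step reduces it to a power of $k$ without changing the mean error. In general, a number of extra column steps of order $\sqrt{k\log\log k}$ removes it, and we find the sharp constant. We also show that the direction of the error almost surely has no limit.
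\end{abstract}

\section{Introduction}
Consider a linear system
\begin{equation}\label{sys}
Ax=b,\qquad A\in\mathbb{R}^{m\times n},\quad b\in\mathbb{R}^m,
\end{equation}
and its minimum norm least squares solution $x_\star=A^\dagger b$. The Kaczmarz method \cite{Ka} treats one equation at a time. For consistent systems, the randomized Kaczmarz (RK) method of Strohmer and Vershynin \cite{SV} converges linearly in mean square.

For inconsistent systems the RK method only reaches a neighborhood of $x_\star$ \cite{Ne}. The randomized extended Kaczmarz (REK) method of Zouzias and Freris \cite{ZF} therefore runs two iterations. A column iteration computes vectors $z_k$ that approach the residual $z_\star=b-Ax_\star$, and each of its steps is followed by one RK step for $Ax=b-z_k$. Du \cite{Du} proved a tight mean square bound for this method.

Following work of Jiao, Jin and Lu \cite{JJL} and of Steinerberger \cite{St} on the RK method, Zhang and Li \cite{ZL} computed the mean error of the REK method along a right singular vector $v_\ell$ with singular value $\sigma_\ell$:
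\begin{equation}\label{mean}
\E\langle x_k-x_\star,v_\ell\rangle=\Big(1-\frac{\sigma_\ell^2}{\|A\|_F^2}\Big)^k\Big(\langle x_0-x_\star,v_\ell\rangle-\frac{k}{\|A\|_F^2}\langle A^Tz_0,v_\ell\rangle\Big).
\end{equation}
The factor $k$ arises because the two iterations have the same mean decay rates and one drives the other. It disappears if all $k$ column steps are done before the $k$ row steps, but then $k$ must be chosen in advance. So the factor $k$ is the cost of interleaving, measured on the mean. What is the cost along an actual run?

The analyses of the REK method that we know, from \cite{ZF,Du,ZL} to the recent paper of Gan and Wu \cite{GW}, concern expectations and do not determine the error of a run. For the RK method, Chen and Powell \cite{CP} studied almost sure convergence, and Agaskar, Wang and Lu \cite{AWL} pointed out that the typical and the mean square rates differ. The REK error is governed by a product of singular block triangular random matrices. For invertible block triangular matrices, the top Lyapunov exponent is the largest exponent of the diagonal blocks \cite{FK}, and maxima of Brownian motion appear in the critical scalar affine recursion \cite{Gr}. Singular matrices are treated by P\'eneau \cite{Pe} under strong irreducibility, which a block triangular system does not have.

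In this paper we express the error of a run through the logarithmic norms $S_k$ and $S_k'$ of the products of the first $k$ row and column projections. Under Assumption~\ref{asm} below, almost surely
\[
\log\|x_k-x_\star\|=\max_{0\le t\le k}\,(S'_t+S_k-S_t)+O(\log^3k).
\]
The main work is the lower bound, which must exclude cancellation among the $k$ perturbations that the column iteration sends to the row iteration. We then obtain a dichotomy: the cost of interleaving is either bounded in probability or exponential in $\sqrt k$. In the second case, which includes symmetric and Toeplitz matrices, we give two modifications that beat the REK method by a superpolynomial factor. Finally, Zhang and Li inferred from their analysis and an experiment that the error tends in direction to the last right singular vector. We show that this does not hold as a limit statement.

Section~\ref{sec2} fixes the notation and the assumptions. The results are proved in Section~\ref{sec3}, and Section~\ref{sec4} contains three examples that can be checked by hand.

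\section{Notations and preliminaries}\label{sec2}
We write $A^{(i)}$ and $A_{(j)}$ for the rows and columns of $A$, $y^{(i)}$ for the entries of a vector $y$, and $\|\cdot\|$ for the Euclidean and operator norms. The rank of $A$ is $r$, and $\rho=1-\sigma_r^2/\|A\|_F^2$, where $\sigma_r$ is the least nonzero singular value. Zero rows and columns play no role in the method, so we assume that there are none. The letters $c,C$ denote positive constants that may depend on the data and change from line to line. We write $\Rightarrow$ for convergence in distribution.

We use the form of the method studied in \cite{Du,ZL}.
\begin{alg}[The REK method]\label{alg}
Take $x_0\in\mathcal R(A^T)$ and $z_0\in b+\mathcal R(A)$. For $k=1,2,\dots$, with all choices independent:
\begin{enumerate}
\item Draw $j_k=j$ with probability $\|A_{(j)}\|^2/\|A\|_F^2$ and put
$z_k=z_{k-1}-\dfrac{A_{(j)}^Tz_{k-1}}{\|A_{(j)}\|^2}A_{(j)}$.
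\item Draw $i_k=i$ with probability $\|A^{(i)}\|^2/\|A\|_F^2$ and put
$x_k=x_{k-1}-\dfrac{A^{(i)}x_{k-1}-b^{(i)}+z_k^{(i)}}{\|A^{(i)}\|^2}(A^{(i)})^T$.
\end{enumerate}
\end{alg}
Put $e_k=x_k-x_\star\in V:=\mathcal R(A^T)$ and $w_k=z_k-z_\star\in\mathcal R(A)$. Du's bound \cite{Du} reads
\begin{equation}\label{du}
\E\|e_k\|^2\le\rho^k\big(\|e_0\|^2+k\|w_0\|^2/\|A\|_F^2\big).
\end{equation}

Let $a_i=(A^{(i)})^T/\|A^{(i)}\|$, and regard $P_i=I-a_ia_i^T$ as a map on $V$. A \emph{product} is a composition of one or more of the $P_i$. Since $P_i^2=P_i$, a product can be written with any larger number of factors. For $0\le t\le k$ put
\[
R_{k,t}=P_{i_k}\cdots P_{i_{t+1}},\qquad R_k=R_{k,0},\qquad S_k=\log\|R_k\|,\qquad \Delta_{t,k}=\log\|R_{k,t}\|-S_k+S_t,
\]
with $R_{k,k}=I$. Submultiplicativity gives $\Delta_{t,k}\ge0$. A prime denotes the same object built from the columns of $A$ and the indices $j_k$, acting on $\mathcal R(A)$. Algorithm~\ref{alg} becomes
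\begin{equation}\label{rec}
e_k=P_{i_k}e_{k-1}+y_k^{(i_k)}a_{i_k},
\end{equation}
where $y_k^{(i)}=-w_k^{(i)}/\|A^{(i)}\|$ and $w_k=R_k'w_0$.

There are two natural points of comparison. The RK method for $Ax=Ax_\star$, run with the same rows, has error $R_ke_0$. The two-phase method, in which all $k$ row steps use the final vector $z_k$, has error $R_ke_0-(I-R_k)A^\dagger R_k'w_0$, whose norm is at most $C\max\{\|R_k\|,\|R'_k\|\}$. We therefore define the \emph{cost of interleaving} as
\[
F_k=\frac{\|x_k-x_\star\|}{\max\{\|R_k\|,\|R_k'\|\}} .
\]

The \emph{row graph} joins $i$ and $i'$ when $\langle a_i,a_{i'}\rangle\ne0$. We call the rows of $A$ \emph{regular} if $r\ge2$ and at least one of the following holds:
\begin{enumerate}
\item[(R1)] no two rows are orthogonal;
\item[(R2)] $A$ has rational entries, the row graph is connected, and no product is zero.
\end{enumerate}
\begin{asm}\label{asm}
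The rows of $A$ and of $A^T$ are regular, and no product of the $P'_j$ annihilates $w_0$.
\end{asm}
Condition (R1) holds for both $A$ and $A^T$ when $A$ is a generic matrix of a given size and rank, or a generic symmetric or Toeplitz matrix. Condition (R2) is meant for sparse matrices. Among rational matrices it excludes only those for which the RK method decouples or almost surely terminates. The condition on $w_0$ excludes countably many proper subspaces. If $A^T$ satisfies (R1), it says that $w_0$ is not a multiple of a column.

We call a square matrix \emph{mirrored} if there are an orthogonal matrix $Q$ and a permutation $\pi$ with $A_{(\pi(i))}=Q(A^{(i)})^T$ for all $i$. Symmetric and skew-symmetric matrices are mirrored with $Q=\pm I$ and $\pi(i)=i$. Toeplitz matrices are mirrored with $Q$ the reversal matrix and $\pi(i)=n+1-i$.

We need two known facts. Let $g_1,g_2,\dots$ be i.i.d.\ invertible maps of a Euclidean space of dimension at least two, with $\E\max\{\|g_1\|,\|g_1^{-1}\|\}^\varepsilon<\infty$ for some $\varepsilon>0$. Suppose that the semigroup generated by their support is \emph{strongly irreducible} (it preserves no finite union of proper nonzero subspaces) and \emph{proximal} (some element has a single, algebraically simple eigenvalue of largest modulus). Put $G_s=g_s\cdots g_1$, and let $\lambda$ be the almost sure limit of $s^{-1}\log\|G_s\|$.
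\begin{enumerate}
\item[(F1)] (Guivarc'h \cite{Gu}; see \cite[Theorem 14.1]{BQ}.) There is a probability measure $\nu$ on unit vectors modulo sign, stationary for the projective action of $g_1^T$, such that $\nu\{u:|\langle u,v\rangle|\le\delta\}\le C\delta^{c}$ for all unit vectors $v$ and all $\delta>0$.
\item[(F2)] (Cuny, Dedecker and Merlev\`ede \cite[Corollary 6 and Remark 7]{CDM}.) There is $\beta_0>0$ such that for each unit vector $v$, on an enlarged probability space with a standard Brownian motion $\widehat W$, almost surely $\log\|G_sv\|=\lambda s+\beta_0\widehat W_s+o(s^{1/3})$.
\end{enumerate}
In dimension one, (F2) is the classical strong approximation of i.i.d.\ sums, provided that $|g_1|$ is not constant.

\section{Convergence analysis}\label{sec3}
We begin with three lemmas. The first two reduce the row iteration to products of invertible matrices.

\begin{lem}\label{lem1}
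Let the rows of $A$ be regular.
\begin{enumerate}
\item[(i)] The products span the space of all linear maps of $V$.
\item[(ii)] There are a symmetric positive semidefinite product $h$, with range $H\ne\{0\}$, and a constant $K$ such that $\|gv\|\ge e^{-K\ell}\|v\|$ for all $v\in H$ and all products $g$ of $\ell$ factors.
\item[(iii)] If $\dim H\ge2$, the semigroup $\Gamma=\{hg|_H:\ g\text{ is a product or }I\}$ is proximal and strongly irreducible.
\end{enumerate}
\end{lem}
\begin{proof}
(i) The algebra generated by $I$ and the $P_i$ contains each $a_ia_i^T$. Multiplying along paths of the row graph gives each $a_ia_{i'}^T$, so it is the full matrix algebra. The span of the products is a two-sided ideal in it, and is nonzero because $r\ge2$. Hence it is the whole algebra.

(ii) Under (R1) take $h=P_1$. If $v\perp a_i$, then $\|P_{i'}v\|\ge|\langle a_i,a_{i'}\rangle|\,\|v\|$, and the claim follows by induction.

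Under (R2) take $h=h_0^Th_0$, where $h_0$ is a product of least rank $d\ge1$, and let $h$ have $L$ factors. Every $gh$ has rank $d$ and kernel $H^\perp$. Extended by zero to $\mathbb R^n$, the $P_i$ are the rational matrices $A^\dagger A-a_ia_i^T$. If $q$ is a common denominator, some $d\times d$ minor of $gh$ has modulus at least $q^{-d(\ell+L)}$. All singular values of $gh$ are at most one, so the $d$th is at least $q^{-d(\ell+L)}$. It remains to write $v\in H$ as $hu$ with $u\in H$ and $\|u\|\ge\|v\|$.

(iii) Choose $r-1$ independent rows. The powers of the product of their $P_i$ converge to the orthogonal projection $\Pi$ onto a line. By (i) there are products $g,g'$ with $\operatorname{tr}(hg\Pi g')\ne0$. The map $hg\Pi g'|_H$ has rank one, has a nonzero eigenvalue, and is a limit of elements of $\Gamma$. Thus $\Gamma$ is proximal.

Suppose that $\Gamma$ preserves a finite union of proper nonzero subspaces of $H$. Its elements are invertible by (ii), so they permute the members of largest dimension. Let $U$ be one of these. For any product $g$, the map $hg^Tgh|_H\in\Gamma$ is positive definite, and is therefore a polynomial in any positive power of itself. Some power preserves $U$, so the map does too. Take nonzero $u\in U$ and $u'\in H\cap U^\perp$, and put $v=hu$, $v'=hu'$. Then $gv$ and $gv'$ are nonzero and orthogonal for every product $g$. Consequently
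\[
\langle a_i,gv\rangle\langle a_i,gv'\rangle=\langle gv,gv'\rangle-\langle P_igv,P_igv'\rangle=0 .
\]
So the nonempty sets $J(g)=\{i:\langle a_i,gv\rangle\ne0\}$ and $J'(g)=\{i:\langle a_i,gv'\rangle\neq0\}$ are disjoint. Choose $g$ to minimize their distance in the row graph, and let $i\in J(g)$ and $i_1\notin J(g)$ be the first two vertices of a shortest path from $J(g)$ to $J'(g)$. Then $P_igv'=gv'$, whereas
\[
\langle a_{i_1},P_igv\rangle=-\langle a_{i_1},a_i\rangle\langle a_i,gv\rangle\ne0 .
\]
The distance for $P_ig$ is smaller, a contradiction.
\end{proof}

\begin{lem}\label{lem2}
Let the rows of $A$ be regular.
\begin{enumerate}
\item[(i)] $\Prob(\Delta_{t,k}>x)\le Ce^{-cx}$ for all $0\le t\le k$ and $x>0$.
\item[(ii)] Almost surely, for all large $k$ and all $0\le t\le t'\le k$, we have $\Delta_{t,k}\le C\log k$ and
\[
c(t'-t)-C\log k\le S_t-S_{t'}\le C(t'-t)+C\log k .
\]
\item[(iii)] If no product annihilates $v\in V$, then $S_k-\log\|R_kv\|$ is bounded in probability and is almost surely $O(\log k)$.
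\item[(iv)] There are constants $\gamma,\beta>0$ and, on an enlarged probability space, a standard Brownian motion $W$ such that almost surely $S_k=-\gamma k+\beta W_k+O(k^{1/3})$.
\end{enumerate}
\end{lem}
\begin{proof}
Fix a sequence of $L$ indices whose product is $h$. Cut $i_1,i_2,\dots$ into consecutive blocks of length $L$, and let $T_0<T_1<\cdots$ be the end times of the blocks that equal this sequence. For $s\ge1$, the pairs
\[
\tau_s=T_s-T_{s-1},\qquad g_s=R_{T_s,T_{s-1}}|_H
\]
are i.i.d. The variable $\tau_s$ has a geometric tail, $\|g_s\|\le1$, and $\|g_s^{-1}\|\le e^{K\tau_s}$. Every product can be written with a multiple of $L$ factors, so the support of $g_1$ generates $\Gamma$.

We first show that for every unit vector $v\in H$,
\begin{equation}\label{doob}
\Prob\Big(\sup_s\log\frac{\|G_s\|}{\|G_sv\|}>x\Big)\le Ce^{-cx}.
\end{equation}
This is trivial if $\dim H=1$. Otherwise take $\nu$ from (F1), and take $\delta_0$ so small that the bound in (F1) is at most $1/2$. By stationarity, $X_s=\nu\{u:|\langle v,G_s^Tu\rangle|\le\delta\|G_s^Tu\|\}$ is a martingale, with $X_0\le C\delta^c$. Let $u_*$ be a top left singular vector of $G_s$, so that $\|G_s^Tu\|\ge\|G_s\|\,|\langle u,u_*\rangle|$. If $\|G_sv\|\le\delta\delta_0\|G_s\|$, the set defining $X_s$ contains every $u$ with $|\langle u,u_*\rangle|>\delta_0$, and so $X_s\ge1/2$. Doob's inequality gives \eqref{doob}.

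Let $\zeta_t$ be the distance from $t$ to the last $T_s\le t$, with $\zeta_t=t$ if there is none. These variables have exponential tails, uniformly in $t$. Each $R_{T_s}$ maps into $H$, so Lemma~\ref{lem1}(ii) gives
\begin{equation}\label{lip}
0\le S_t-S_{t'}\le K(t'-t+\zeta_t),\qquad t\le t'.
\end{equation}

(i) Let $T$ be the first $T_s\ge t+L$. Then $T-t$ also has a uniform exponential tail. If $k\le T$, then $\Delta_{t,k}\le K(T-t+\zeta_t)$ by \eqref{lip}. If $k>T$, put $G=R_{k-\zeta_k,T}|_H$ and let $v\in H$ be a top left singular vector of $R_T$. Since $R_{T,t}$ maps into $H$,
\[
\|R_{k,t}\|\le\|G\|,\qquad \|R_k\|\ge e^{-K\zeta_k}\|Gv\|\,\|R_T\| .
\]
Hence $\Delta_{t,k}\le\log(\|G\|/\|Gv\|)+K(\zeta_k+\zeta_t+T-t)$. Apply \eqref{doob} conditionally on the indices up to the stopping time $T$.

(ii) The two upper bounds follow from (i), \eqref{lip} and the Borel--Cantelli lemma. The RK estimate $\E\|R_{k,t}v\|^2\le\rho^{k-t}\|v\|^2$ of \cite{SV}, summed over an orthonormal basis of $V$, gives $\Prob(\|R_{k,t}\|^2>k^3\rho^{k-t})\le rk^{-3}$. This is summable over $t\le k$ and $k$. Since $S_k-S_t\le\log\|R_{k,t}\|$, the lower bound follows. Finitely many exceptional pairs $(t,t')$ are absorbed by $C\log k$ once $k$ is large.

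(iii) The vector $v_0=R_{T_0}v\in H$ is nonzero and independent of $(g_s)$. For $T_s\le k<T_{s+1}$ we have $\|R_kv\|\ge e^{-K\zeta_k}\|G_sv_0\|$ and $\|R_k\|\le\|G_s\|$. Now use \eqref{doob}.

(iv) By \eqref{doob}, almost surely $S_{T_s}=\log\|G_s\|+O(1)=\log\|G_sv\|+O(1)$ for any fixed unit vector $v\in H$. Hence $\gamma:=-\lambda/\E\tau_1$ is the limit of $-S_{T_s}/T_s$, and it is positive by (ii). The i.i.d.\ maps $\tilde g_s=e^{\gamma\tau_s}g_s$ have exponent zero, and (F2) applies to them if $\dim H\ge2$.

If $\dim H=1$, we must check that $|\tilde g_1|$ is not constant. Otherwise $|\tilde g_1|=1$, and any $\ell$ blocks ending with the chosen block act on $H$ with modulus $e^{-\gamma\ell L}$. But $h^2$ can be written in this way with two blocks and with three, which contradicts $\gamma>0$.

In both cases $S_{T_s}+\gamma T_s=\beta_0\widehat W_s+o(s^{1/3})$. For $T_s\le k<T_{s+1}$, almost surely $k-T_s=O(\log k)$ and $s=k/\E\tau_1+O(k^{3/5})$. Brownian increments over subintervals of $[0,Ck]$ of length $O(k^{3/5})$ are almost surely $o(k^{1/3})$. Together with \eqref{lip} this proves (iv), with $\beta=\beta_0/\sqrt{\E\tau_1}$.
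\end{proof}

The third lemma is the main step. It gives the error of the RK method with a right-hand side that changes at every step. To exclude cancellation we use that the row sequences $(i,i,i')$ and $(i,i',i')$ have the same product but read the right-hand side at different times. Resampling local choices in this way is in the spirit of the Littlewood--Offord argument \cite{Er} and of pivotal times \cite{Go,Pe}.

\begin{lem}\label{lem3}
Let the rows of $A$ be regular. Let $y_0,y_1,\dots$ be any deterministic nonzero vectors in $\mathbb R^m$ such that $\phi_t=\log\|y_t\|$ satisfies
\begin{equation}\label{steady}
c(t'-t)-C\log k\le\phi_t-\phi_{t'}\le C(t'-t)+C\log k\qquad(0\le t\le t'\le k,\ k\ge2).
\end{equation}
Define $e_k$ by \eqref{rec}, with any $e_0\in V$. Then almost surely
\[
\log\|e_k\|=M_k+O(\log^3k),\qquad\text{where } M_k=S_k+\max_{0\le t\le k}(\phi_t-S_t).
\]
\end{lem}
\begin{proof}
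Iterating \eqref{rec} gives
\begin{equation}\label{upper}
\|e_k\|\le\|R_k\|\,\|e_0\|+\sum_{t=1}^k\|R_{k,t}\|\,\|y_t\|,
\end{equation}
so $\log\|e_k\|\le M_k+O(\log k)$ by Lemma~\ref{lem2}(ii).

For the lower bound, let $p$ be the least row probability and put $D_t=\phi_t-S_t$. By Lemma~\ref{lem1}(i), for each $i$ some of the vectors $ga_i$ form a basis of $V$. Hence there are $L_1$ and $c_1>0$ with the following property: for each $i$ and each linear map $X$ of $V$, some product $g$ of exactly $L_1$ factors satisfies
\begin{equation}\label{turn}
\|Xga_i\|\ge c_1\|X\|.
\end{equation}
Fix a large $k$ and put $\eta=\lceil\Lambda\log k\rceil$. The constant $\Lambda$ is chosen so that $(1-p^{L_1+2})^\eta\le k^{-3}$ and, using \eqref{steady}, so that $\|y_{t+\eta}\|\le\|y_t\|/2$ whenever $t+\eta\le k$.

For each $q\ge1$ with $(2q+1)\eta\le k$, the triangle inequality gives a time $t\in((2q-1)\eta,2q\eta]$ and an index $\iota(t)$ such that
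\begin{equation}\label{jump}
\big|(y_t-y_{t-1})^{(\iota(t))}\big|\ge\frac{\|y_{(2q-1)\eta}\|}{2\eta\sqrt m}\ge e^{\phi_t-C\log k}.
\end{equation}
Choose one such time for each $q$, and call these deterministic times \emph{candidates}. Consecutive candidates are between $\eta$ and $3\eta$ apart.

\emph{Step 1: the error is a sum with independent coefficients.}
Call a candidate $t$ \emph{free} if $i_{t-1}\ne i_{t+1}$ and $i_t\in\{i_{t-1},i_{t+1}\}$. For a free $t$, put $\epsilon_t=1$ if $i_t=i_{t-1}$ and $\epsilon_t=0$ otherwise. Let $\mathcal G$ be the $\sigma$-field generated by the set of free times and by the indices at all other times up to $k$. Given $\mathcal G$, the $\epsilon_t$ are independent, and each takes each of its two values with probability at least $p$.

Let $t$ be free, and write $i=i_{t-1}$ and $i'=i_{t+1}$. Since $\langle a_i,e_{t-1}\rangle=y_{t-1}^{(i)}$, three steps of \eqref{rec} give
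\begin{equation}\label{switch}
e_{t+1}=P_{i'}\big(P_ie_{t-2}+y_{t-1}^{(i)}a_i\big)+y_{t+1}^{(i')}a_{i'}+\epsilon_t\,(y_t-y_{t-1})^{(i)}P_{i'}a_i .
\end{equation}
The linear part $P_{i'}P_i$ does not depend on $\epsilon_t$. Therefore
\[
e_k=\bar e+\sum_{t\text{ free}}\epsilon_tu_t,\qquad u_t=(y_t-y_{t-1})^{(i_{t-1})}R_{k,t}\,a_{i_{t-1}},
\]
where $\bar e$ and all the $u_t$ are $\mathcal G$-measurable.

\emph{Step 2: terms of different sizes rarely cancel.}
Let $\vartheta_k$ be the largest value of $\|u_{t_1}\|$ over all lists $t_1,\dots,t_\eta$ of distinct free times with $\|u_{t_{q+1}}\|\ge2\|u_{t_q}\|$ for all $q<\eta$. Put $\vartheta_k=0$ if there is no such list. Then $\vartheta_k$ is $\mathcal G$-measurable. Condition on $\mathcal G$ and on the $\epsilon_t$ outside an optimal list. Two choices of $(\epsilon_{t_1},\dots,\epsilon_{t_\eta})$ that differ last in position $q$ give values of $e_k$ at distance at least
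\[
\|u_{t_q}\|-\sum_{q'<q}\|u_{t_{q'}}\|\ge\vartheta_k .
\]
So at most one choice gives $\|e_k\|<\vartheta_k/2$, and
$\Prob(\|e_k\|<\vartheta_k/2)\le(1-p)^\eta\le k^{-3}$.
It now suffices to prove that almost surely $\log\vartheta_k\ge M_k-O(\eta^3)$.

\emph{Step 3: many terms have the expected size.}
Call a candidate $t$ \emph{good} if it is free, $i_{t-1}=\iota(t)$, and $\|R_{k,t}a_{\iota(t)}\|\ge c_1\|R_{k,t}\|$. Condition on the indices after time $t+L_1$. They determine which later candidates are good. Apply \eqref{turn} with $i=\iota(t)$ and $X=R_{k,t+L_1}\ne0$. The first index of the resulting $g$ is not $\iota(t)$, because $P_ia_i=0$. Thus $t$ is good if $i_{t-1}=i_t=\iota(t)$ and the next $L_1$ indices are those of $g$. This has conditional probability at least $p^{L_1+2}$.

It follows that, with probability at least $1-k^{-2}$, every $\eta$ consecutive candidates include a good one. So almost surely, for large $k$, every point of $[0,k]$ is within $O(\eta^2)$ of a good time. At good times, \eqref{steady}, \eqref{jump} and Lemma~\ref{lem2}(ii) give
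\begin{equation}\label{size}
\log\|u_t\|=S_k+D_t+O(\log k).
\end{equation}

\emph{Step 4: many sizes occur.}
By Lemma~\ref{lem2}(iv), $D_t=\phi_t+\gamma t-\beta W_t+O(k^{1/3})$ for $t\le k$. Consider the increments of $\phi_t+\gamma t-\beta W_t$ over twenty consecutive intervals of length $\lfloor k/20\rfloor$. They are independent Gaussian variables, and each has modulus at most $k^{2/5}$ with probability $O(k^{-1/10})$. All twenty are that small with probability $O(k^{-2})$. Hence almost surely, for large $k$,
\[
\max_{t\le k}D_t-\min_{t\le k}D_t\ge k^{1/3}.
\]
Moreover $|D_t-D_{t'}|\le C|t-t'|+C\log k$. By Step 3 and \eqref{size}, every point of $[M_k-k^{1/3},M_k]$ is therefore within $C_2\eta^2$ of $\log\|u_t\|$ for some good $t$, with a constant $C_2\ge1$. Choose such a time for each of the points $M_k-3qC_2\eta^2$, $q=\eta,\eta-1,\dots,1$. The resulting list is admissible in Step 2, and so $\log\vartheta_k\ge M_k-4C_2\eta^3$.
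\end{proof}

We now turn to the REK method. Let $\gamma,\beta$ and $\gamma',\beta'$ be the constants of Lemma~\ref{lem2}(iv) for $A$ and for $A^T$, and put $\omega=(\beta^2+\beta'^2)^{1/2}$.

\begin{thm}\label{thm1}
Under Assumption~\ref{asm}, the iterates of Algorithm~\ref{alg} satisfy, almost surely,
\begin{equation}\label{main}
\log\|x_k-x_\star\|=\max_{0\le t\le k}\,(S_t'+S_k-S_t)+O(\log^3k).
\end{equation}
In particular, $k^{-1}\log\|x_k-x_\star\|\to-\min\{\gamma,\gamma'\}$ almost surely.
\end{thm}
\begin{proof}
Condition on the column indices. By Lemma~\ref{lem2}(ii) and (iii) for $A^T$, almost surely $\log\|y_t\|=S'_t+O(\log(t+2))$ and \eqref{steady} holds. The row indices are independent of the column indices, so Lemma~\ref{lem3} gives \eqref{main}. The rate follows from Lemma~\ref{lem2}(iv).
\end{proof}

\begin{thm}\label{thm2}
Let Assumption~\ref{asm} hold, and let $Z$ be a standard normal variable.
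\begin{enumerate}
\item[(i)] If $\gamma\ne\gamma'$, then $F_k$ is bounded in probability.
\item[(ii)] If $\gamma=\gamma'$, then
\[
\frac{\log F_k}{\sqrt k}\Rightarrow\frac\omega2|Z|,\qquad\text{and almost surely}\qquad
\frac{\|x_k-x_\star\|}{\|R_k\|}=\exp\big(k^{1/2+o(1)}\big).
\]
\item[(iii)] If $A$ is mirrored, then $\gamma=\gamma'$, $\beta=\beta'$, and
\[
\frac{\log\|x_k-x_\star\|+\gamma k}{\beta\sqrt k}\Rightarrow\frac{Z+\chi_3}{\sqrt2},
\]
where $\chi_3$ is the length of a standard normal vector in $\mathbb R^3$ independent of $Z$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Put $D_t=S'_t-S_t$ and $U_k=\max_{t\le k}(\Delta_{t,k}-\sqrt t/2)$. By Lemma~\ref{lem2}(i) and a union bound, $U_k$ is bounded in probability. Since $\|y_t\|\le C\|R'_t\|$, inequality \eqref{upper} gives
\begin{equation}\label{tight}
\frac{\|e_k\|}{\|R_k\|}\le C\sum_{t=0}^ke^{D_t+\Delta_{t,k}}\le Ce^{U_k}\sum_{t=0}^\infty e^{D_t+\sqrt t/2}.
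\end{equation}
If $\gamma<\gamma'$, the series converges almost surely, which proves the claim. If $\gamma>\gamma'$, we use instead
\[
\frac{\|e_k\|}{\|R'_k\|}\le C\exp\Big(\max_{s\le k}\big(\Delta'_{k-s,k}-\sqrt s/2\big)\Big)\sum_{s=0}^k\frac{\|R_{k,k-s}\|}{\|R'_{k,k-s}\|}\,e^{\sqrt s/2}.
\]
The maximum is again bounded in probability. Reversing the order of the indices and transposing shows that the sum has the law of $\sum_{s\le k}e^{-D_s+\sqrt s/2}$, which converges almost surely.

(ii) We enlarge the spaces of the row and column indices separately, so that the Brownian motions $W$ and $W'$ of Lemma~\ref{lem2}(iv) are independent. Then $B=(\beta'W'-\beta W)/\omega$ is a standard Brownian motion. Write $B^*_k=\max_{t\le k}B_t$. By Theorem~\ref{thm1}, almost surely
\begin{equation}\label{bm}
\log\|e_k\|-S_k=\omega B_k^*+O(k^{1/3}),\qquad \log\|e_k\|-S'_k=\omega(B^*_k-B_k)+O(k^{1/3}).
\end{equation}
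The smaller of these two quantities is $\log F_k$. By the reflection principle, $(B_1^*,B^*_1-B_1)$ has density $2(u+v)\varphi(u+v)$ on $u,v>0$, where $\varphi$ is the standard normal density. Both coordinates exceed $x>0$ with probability $\Prob(|Z|>2x)$. Brownian scaling now gives the limit law.

Next, $\Prob(B^*_{2^q}\le2^{q/2}q^{-2})\le q^{-2}$. The Borel--Cantelli lemma, monotonicity and the law of the iterated logarithm give $B_k^*=k^{1/2+o(1)}$ almost surely. The second claim follows from \eqref{bm}.

(iii) The index $\pi(i_k)$ has the law of $j_k$, and $P'_{\pi(i)}=QP_iQ^T$. So $(S_k)$ and $(S_k')$ have the same law, which gives $\gamma=\gamma'$ and $\beta=\beta'$. The Brownian motion $\widetilde B=(W+W')/\sqrt2$ is independent of $B$, and \eqref{bm} becomes
\[
\log\|e_k\|+\gamma k=\frac{\beta}{\sqrt2}\big(\widetilde B_k+2B^*_k-B_k\big)+O(k^{1/3}).
\]
By the joint density above, $2B_1^*-B_1$ has density $2s^2\varphi(s)$ on $s>0$, which is that of $\chi_3$.
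\end{proof}

\begin{rmk}
The factor $k$ in \eqref{mean} and \eqref{du} does not describe a typical run in either case. In case (i) it is absent. In case (ii) the true factor exceeds every power of $k$, both against the two-phase method, with probability tending to one, and against the RK method, almost surely. The law in (iii) is that of the largest eigenvalue of a $2\times2$ matrix from the Gaussian unitary ensemble; this identification is a case of Baryshnikov's theorem \cite{Ba}.
\end{rmk}

By \eqref{bm}, the loss against the RK method is the largest amount by which the column iteration has ever lagged behind the row iteration. For a mirrored matrix we can make the two iterations fluctuate together.

\begin{thm}\label{thm3}
Let $A$ be mirrored with regular rows. Modify Algorithm~\ref{alg} by taking $j_{k+1}=\pi(i_k)$ for $k\ge1$. Then \eqref{mean} and \eqref{du} remain true, and there is a constant $C$ such that almost surely, for all large $k$,
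\[
\|x_k-x_\star\|\le k^C\|R_k\| .
\]
\end{thm}
\begin{proof}
The sequence $(j_k)$ has the same law as before, and so has $w_k$. The index $i_k$ is still independent of $(e_{k-1},w_k)$. Since the two terms of \eqref{rec} are orthogonal, we get
\[
\E e_k=\Big(I-\frac{A^TA}{\|A\|_F^2}\Big)\E e_{k-1}-\frac{A^T\E w_k}{\|A\|_F^2},\qquad
\E\|e_k\|^2\le\rho\,\E\|e_{k-1}\|^2+\frac{\rho^k\|w_0\|^2}{\|A\|_F^2},
\]
exactly as for Algorithm~\ref{alg}. These recursions give \eqref{mean} and \eqref{du}.

Now $w_t=QR_{t-1}Q^Tw_1$, so $\|y_t\|\le C\|R_{t-1}\|$. Inequality \eqref{upper} holds for any choice of indices and yields
\[
\|e_k\|\le C\|R_k\|\Big(1+\sum_{t=1}^ke^{\Delta_{t,k}+S_{t-1}-S_t}\Big).
\]
By Lemma~\ref{lem2}(ii), almost surely every exponent is at most $C\log k$ for large $k$.
\end{proof}

\begin{rmk}
Let Assumption~\ref{asm} hold, and run the original and the modified method with the same rows. They have the same mean error at every step and perform the same number of projections. Yet almost surely the error of the modified method is smaller by a factor of at least $\exp(k^{1/2-o(1)})$. For a symmetric matrix, the modification is to use the row just read as the next column.
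\end{rmk}

Without such a symmetry, the column iteration can be given a lead. Put $\psi(k)=\sqrt{2k\log\log k}$ for $k\ge3$, and $\psi(k)=0$ for $k\le2$.

\begin{thm}\label{thm4}
Let Assumption~\ref{asm} hold with $\gamma=\gamma'$, and let $\theta\ge0$. Modify Algorithm~\ref{alg} so that the $k$th row step uses $z_{N_k}$, where $N_k=k+\lfloor\theta\psi(k)\rfloor$.
\begin{enumerate}
\item[(i)] If $\theta>\omega/\gamma$, then $\|x_k-x_\star\|/\|R_k\|$ is bounded in probability.
\item[(ii)] If $\theta<\omega/\gamma$, then almost surely
\[
\limsup_{k\to\infty}\frac1{\psi(k)}\log\frac{\|x_k-x_\star\|}{\|R_k\|}=\omega-\gamma\theta>0 .
\]
\end{enumerate}
\end{thm}
\begin{proof}
Put $D_t=S'_{N_t}-S_t$, and let $B$ be as in the proof of Theorem~\ref{thm2}. Since $N_t-t=O(t^{3/5})$, almost surely $D_t=\omega B_t-\gamma\theta\psi(t)+O(t^{1/3})$. The law of the iterated logarithm gives
\begin{equation}\label{lil}
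\limsup_{t\to\infty}D_t/\psi(t)=\omega-\gamma\theta .
\end{equation}
Inequality \eqref{tight} holds with this $D_t$. In case (i) we have $D_t\le-\sqrt t$ for large $t$, so the series in \eqref{tight} converges.

For (ii), note that $t'-t\le N_{t'}-N_t\le C(t'-t)$ for $t\le t'$. Hence the vectors $y_t$ formed from $w_{N_t}$ satisfy \eqref{steady}, as in the proof of Theorem~\ref{thm1}. Lemma~\ref{lem3} gives $\log\|e_k\|-S_k=\max_{t\le k}D_t+O(\log^3k)$. The claim follows from \eqref{lil}, because $\psi$ increases to infinity.
\end{proof}

\begin{rmk}
The constants need not be known. The proof of (i) also applies to $N_k=k+\lfloor k^{2/3}\rfloor$ whenever $\gamma\le\gamma'$, and the extra steps are a vanishing fraction of the work.
\end{rmk}

Our last result concerns the direction of the error.

\begin{thm}\label{thm5}
Under Assumption~\ref{asm}, the iterates of Algorithm~\ref{alg} almost surely differ from $x_\star$ for all large $k$, and the limit points of $(x_k-x_\star)/\|x_k-x_\star\|$ span $\mathcal R(A^T)$. In particular, the direction of the error has no limit, even up to sign.
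\end{thm}
\begin{proof}
The first claim follows from Theorem~\ref{thm1}. Put $\xi_k=(e_k,w_k)\ne0$, so that $\xi_k=\Phi_{i_k,j_k}\xi_{k-1}$ for certain linear maps $\Phi_{i,j}$. Let $\Omega$ be the set of limit points of $\xi_k/\|\xi_k\|$.

Fix a countable base of open sets. By the conditional Borel--Cantelli lemma, the following holds almost surely for every set in the base and every $(i,j)$: if $\xi_k/\|\xi_k\|$ visits the set infinitely often, then infinitely many of these visits are followed by the choice $(i,j)$. So for $\xi\in\Omega$, the vector $\Phi_{i,j}\xi$ is a multiple of a point of $\Omega$. Thus the span $E\neq\{0\}$ of $\Omega$ is invariant under all $\Phi_{i,j}$.

We claim that $E$ contains some $(e,0)$ with $e\ne0$. Take a nonzero $(e,w)\in E$; we may assume $w\ne0$. Choose $j$ with $\hat w=P'_jw\ne0$, then $j'$ with $P'_{j'}\hat w\ne\hat w$, then $i$ with $(P'_{j'}\hat w-\hat w)^{(i)}\ne0$, and finally $i'$ with $P_{i'}a_i\ne0$. Apply three steps to $(e,w)$ with the columns $(j,j',j')$, once with the rows $(i,i,i')$ and once with $(i,i',i')$. By \eqref{switch}, the results differ by a nonzero multiple of $(P_{i'}a_i,0)$. This proves the claim.

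Since $\Phi_{i,j}(e,0)=(P_ie,0)$, Lemma~\ref{lem1}(i) gives $E\supset V\times\{0\}$. Hence the first components of the points of $\Omega$ span $V$. Each nonzero first component is, after normalization, a limit point of $e_k/\|e_k\|$.
\end{proof}

\begin{rmk}
Theorem~\ref{thm5} still allows the direction to stay near $\pm v_r$ most of the time when $\sigma_r$ is far below the other singular values, as in the experiment of \cite{ZL}. All our pathwise results are asymptotic and assume exact arithmetic. We do not estimate how their constants depend on $A$.
\end{rmk}

\section{Examples}\label{sec4}
For a nonsingular $2\times2$ matrix, $\|R_k\|=|\langle a_1,a_2\rangle|^{J_k}$, where $J_k$ counts the times $t<k$ with $i_{t+1}\ne i_t$. This makes the constants explicit.

\begin{exa}
Let $A=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, and let $w_0$ not be a multiple of a column. Appending a zero row allows an inconsistent system and changes nothing else. Here $\langle a_1,a_2\rangle=4/5$, and $J_k$ is binomial with parameters $k-1$ and $1/2$. Hence $\gamma=\beta=\frac12\log\frac54$, and Theorem~\ref{thm2} gives
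\[
\frac{\log F_k}{\sqrt k}\Rightarrow\frac{\log(5/4)}{2\sqrt2}\,|Z| .
\]
Now take $j_{k+1}=i_k$, as in Theorem~\ref{thm3}. We have $P_i=d_id_i^T$ with $d_1=(1,-2)^T/\sqrt5$ and $d_2=(2,-1)^T/\sqrt5$. Write $w_{t+1}=\mu_td_{i_t}$ and $\langle d_{i_t},e_t\rangle=f_t\mu_t$, so that $|\mu_t|=|\mu_1|\,\|R_t\|\neq0$. For $t\ge2$, \eqref{rec} gives
\[
f_{t+1}-f_t=\begin{cases}0,&i_{t+1}=i_t,\\ -3/20,&i_{t-1}=i_t\ne i_{t+1},\\ -3/8,&i_{t-1}\ne i_t\ne i_{t+1}.\end{cases}
\]
The last two cases each have frequency $1/4$, and the other component of $e_t$ is $O(|\mu_t|)$. So almost surely
\[
\|x_k-x_\star\|\sim\frac{21}{160}\,|\mu_1|\,k\,\|R_k\| .
\]
With shared indices, the factor $k$ of \eqref{mean} thus does appear in almost every run. In particular, the power of $k$ in Theorem~\ref{thm3} cannot be omitted.
\end{exa}

\begin{exa}
For $A=\left(\begin{smallmatrix}1&0\\1&2\end{smallmatrix}\right)$ we find $\gamma=\frac5{36}\log5\approx0.224$ and $\gamma'=\frac29\log2\approx0.154$. If $w_0$ is not a multiple of a column, the cost of interleaving is bounded in probability. However, by Theorem~\ref{thm1} the REK method is almost surely exponentially slower than the RK method, although their mean errors have the same exponential rates.
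\end{exa}

\begin{exa}
Let $A=\operatorname{tridiag}(-1,2,-1)$ have order $n$, where $n+1$ has a prime factor $q\ge7$, and let $z_0=b=(1,0,\dots,0)^T$. Condition (R1) fails, but the row graph is connected. The squared row norms are $5$ and $6$, so the $P_i$ can be reduced modulo $q$. For $v=(1,2,\dots,n)^T$ we have $Av=(0,\dots,0,n+1)^T$, and hence $v^TP_i\equiv v^T\pmod q$. Therefore $v^Tgb\equiv1\pmod q$ for every product $g$, and no product annihilates $w_0=b$. So (R2) and Assumption~\ref{asm} hold. For this discrete Poisson problem, the error of the REK method almost surely exceeds $\|R_k\|$ by a factor $\exp(k^{1/2+o(1)})$, and sharing the indices reduces this factor to at most a power of $k$.
\end{exa}

\begin{thebibliography}{99}
\bibitem{Ka} S. Kaczmarz, Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen, Bull. Int. Acad. Polon. Sci. Lett. A 35 (1937) 355--357.
\bibitem{SV} T. Strohmer, R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, J. Fourier Anal. Appl. 15 (2009) 262--278.
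\bibitem{Ne} D. Needell, Randomized Kaczmarz solver for noisy linear systems, BIT 50 (2010) 395--403.
\bibitem{ZF} A. Zouzias, N. M. Freris, Randomized extended Kaczmarz for solving least squares, SIAM J. Matrix Anal. Appl. 34 (2013) 773--793.
\bibitem{Du} K. Du, Tight upper bounds for the convergence of the randomized extended Kaczmarz and Gauss--Seidel algorithms, Numer. Linear Algebra Appl. 26 (2019) e2233.
\bibitem{JJL} Y. Jiao, B. Jin, X. Lu, Preasymptotic convergence of randomized Kaczmarz method, Inverse Problems 33 (2017) 125012.
\bibitem{St} S. Steinerberger, Randomized Kaczmarz converges along small singular vectors, SIAM J. Matrix Anal. Appl. 42 (2021) 608--615.
\bibitem{ZL} Y. Zhang, H. Li, Preconvergence of the randomized extended Kaczmarz method, arXiv:2105.04924 (2021).
\bibitem{GW} Y. Gan, G. Wu, On convergence behavior of randomized Kaczmarz-type methods for solving doubly noisy linear systems, arXiv:2608.22259 (2026).
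\bibitem{CP} X. Chen, A. M. Powell, Almost sure convergence of the Kaczmarz algorithm with random measurements, J. Fourier Anal. Appl. 18 (2012) 1195--1214.
\bibitem{AWL} A. Agaskar, C. Wang, Y. M. Lu, Randomized Kaczmarz algorithms: exact MSE analysis and optimal sampling probabilities, in: Proc. IEEE GlobalSIP, 2014.
\bibitem{FK} H. Furstenberg, Y. Kifer, Random matrix products and measures on projective spaces, Israel J. Math. 46 (1983) 12--32.
\bibitem{Gr} A. K. Grincevi\v cius, A central limit theorem for the group of linear transformations of the line, Soviet Math. Dokl. 15 (1974) 1512--1515.
\bibitem{Pe} A. P\'eneau, Limit theorems for a strongly irreducible product of independent random matrices with optimal moment conditions, arXiv:2402.05751 (2024).
\bibitem{Gu} Y. Guivarc'h, Produits de matrices al\'eatoires et applications aux propri\'et\'es g\'eom\'etriques des sous-groupes du groupe lin\'eaire, Ergodic Theory Dynam. Systems 10 (1990) 483--512.
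\bibitem{BQ} Y. Benoist, J.-F. Quint, Random Walks on Reductive Groups, Springer, 2016.
\bibitem{CDM} C. Cuny, J. Dedecker, F. Merlev\`ede, On the Koml\'os, Major and Tusn\'ady strong approximation for some classes of random iterates, Stochastic Process. Appl. 128 (2018) 1347--1385; numbering as in arXiv:1706.08282.
\bibitem{Er} P. Erd\H os, On a lemma of Littlewood and Offord, Bull. Amer. Math. Soc. 51 (1945) 898--902.
\bibitem{Go} S. Gou\"ezel, Exponential bounds for random walks on hyperbolic spaces without moment conditions, Tunis. J. Math. 4 (2022) 635--671.
\bibitem{Ba} Yu. Baryshnikov, GUEs and queues, Probab. Theory Related Fields 119 (2001) 256--274.
\end{thebibliography}
\end{document}
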